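\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\IKT}{\mathsf{IK}{+}T}
\newcommand{\IKf}{\mathsf{IK4}}
\newcommand{\ISf}{\mathsf{IS4}}
\newcommand{\IKl}{\mathsf{IK4.3}}
\newcommand{\ISl}{\mathsf{IS4.3}}
\newcommand{\IMP}{\supset}
\newcommand{\DIA}{\Diamond}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cK}{\mathcal{K}}
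\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\inst}[1]{\langle #1\rangle}
\newcommand{\pat}{\mathrm{pat}}

\title{Decidability and finite models for narrow coherent extensions\\
of intuitionistic modal logic IK4 (and IS4)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every coherent theory of the accessibility relation determines an intuitionistic modal logic in the sense of Simpson. Girlando, Kuznets, Marin and Stra{\ss}burger proved that two of these logics, $\IKf$ and $\ISf$, are decidable and have the finite model property. We extend this to every finite coherent theory that contains transitivity and is \emph{narrow}, meaning that its countermodels can be chosen with layers of bounded nested width. Besides $\IKf$ and $\ISf$, this covers $\IKl$, $\ISl$, and all finite coherent theories of transitive frames of bounded width, of forests, or of interval orders. The logic of interval orders has no primitive recursive decision procedure, and without narrowness decidability can fail.
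\end{abstract}

\tableofcontents

\section{Introduction}

In this paper, we prove decidability and the finite model property for a large family of transitive intuitionistic modal logics. Following Simpson~\cite{Simpson}, a coherent theory $T$ of the accessibility relation determines a logic $\IKT$. We always assume that $T$ contains transitivity, and we call $T$ \emph{narrow} if every non-theorem has a countermodel whose layers have bounded \emph{nested width}. This parameter is bounded on forests and on frames of bounded width. Our main result is Theorem~\ref{thm:main}:
\begin{quote}
\emph{If $T$ is narrow, then $\IKT$ has the finite model property with respect to birelational frames. If $T$ is also finite, then $\IKT$ is decidable.}
\end{quote}
It applies to $\IKf$ and $\ISf$, and to their extensions by a bound on depth or width, such as $\IKl$ and $\ISl$. It also applies to every theory whose frames have bounded width, or are forests, or are interval orders, whatever its other axioms say. For these theories we can add converse modalities too. Two further results mark the limits. The logic of interval orders is not primitive recursive (Theorem~\ref{thm:hard}), and some finite theory that is not narrow has an undecidable logic (Theorem~\ref{thm:undec}).

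The cases of $\ISf$ and $\IKf$, left open in~\cite{Simpson}, are the main theorem of Girlando, Kuznets, Marin and Stra{\ss}burger~\cite{GKMS}, who correct the earlier paper~\cite{GKMMS}. Piazza~\cite{Piazza} gives another decision procedure for $\IKf$. Fern\'andez-Duque~\cite{FD} obtains finite models for $\IKf$ and for intuitionistic G\"odel--L\"ob logic by Fine selection. These three proofs apply Kruskal's theorem to tree-shaped layers, as was done for products with expanding domains in~\cite{GKWZ}. We know of no earlier decidability result for Simpson's logics of linear frames, frames of bounded width, or interval orders. Our argument is semantic and does not use the results of these papers. Unlike~\cite{GKMS}, it does not yield a terminating proof search in a sequent calculus.

Several ingredients are borrowed. Describing a downward closed set by finitely many limit objects is standard for well-structured systems~\cite{FGL}. Lemma~\ref{lem:greedy} is an arc consistency argument~\cite{FV} (compare also the use of paths in~\cite{vdM}), and Lemma~\ref{lem:prereg} builds a dual for a finite set of trees, in the spirit of~\cite{NT}. Lemma~\ref{lem:wqo} follows Nash-Williams~\cite{NW}. Lemma~\ref{lem:core} identifies certain model-complete cores in the sense of Bodirsky~\cite{Bodirsky}. The splitting in Lemma~\ref{lem:split} is modelled on the duplication of clusters in~\cite{GKMS}. Lossy channels were used for lower bounds on expanding products in~\cite{GKWZ}.

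\bigskip
\textbf{Organisation.}
Section~\ref{sec:prelim} defines the logics and nested width. Section~\ref{sec:search} introduces \emph{schemes}, which are finite descriptions of infinite layers, and presents the algorithm. It searches for a proof and for a \emph{certificate} made of schemes. In Section~\ref{sec:models} we turn a certificate into a finite countermodel. In Section~\ref{sec:term} we prove that, for a narrow theory, every non-theorem has a certificate. Section~\ref{sec:cases} lists narrow theories and treats tense logic, and Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{What is IK+T?}

Formulas are built from atoms and $\bot$ by $\wedge,\vee,\IMP,\Box,\DIA$, with $\neg$ and $\top$ defined as usual. A \defn{birelational frame} is a nonempty set with a relation $R$ and a preorder $\le$ such that
\begin{itemize}[noitemsep,leftmargin=3em]
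\item[(fc)] if $xRy$ and $x\le x'$, then $x'Ry'$ for some $y'\ge y$;
\item[(bc)] if $xRy$ and $y\le y'$, then $x'Ry'$ for some $x'\ge x$.
\end{itemize}
A \defn{birelational model} adds a valuation that is monotone along $\le$. The propositional connectives have their intuitionistic meaning. We put $x\Vdash\DIA A$ iff $y\Vdash A$ for some $y$ with $xRy$, and $x\Vdash\Box A$ iff $y\Vdash A$ whenever $x\le x'Ry$. Forcing is monotone along $\le$.

A \defn{frame}, without qualification, is a set with a transitive relation $R$. We write $R[x]=\{y\mid xRy\}$ for the successor set of $x$. Subframes carry the induced relation.

\begin{definition}[Theory]
A first-order formula is \defn{positive} if it is built from atomic formulas (including equations), $\top$ and $\bot$ by $\wedge,\vee,\exists$. A \defn{coherent axiom} is a sentence $\forall\bar x(\varphi\IMP\psi)$ with $\varphi,\psi$ positive. A \defn{theory} $T$ is a set of coherent axioms about $R$ that contains transitivity, and a \defn{$T$-frame} is a nonempty classical model of $T$.

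The logic $\IKT$ consists of the formulas $A$ such that $\forall x\,A^x$ follows from $T$ in intuitionistic predicate logic with equality. Here $a^x=a(x)$ for atoms, $(\Box A)^x=\forall y(xRy\IMP A^y)$, $(\DIA A)^x=\exists y(xRy\wedge A^y)$, and the translation commutes with the other connectives.
\end{definition}

Transitivity alone gives $\IKf$, and adding reflexivity gives $\ISf$~\cite{Simpson}.

\begin{definition}[$T$-model]
A \defn{$T$-model} consists of disjoint $T$-frames, called \defn{layers}, a set of $R$-preserving maps between layers, called \defn{transitions}, and a valuation $V$. The transitions must include the identities and be closed under composition, and $V(x)\subseteq V(f(x))$ for every transition $f$. We regard the union of the layers as a birelational model, with $x\le y$ iff $y=f(x)$ for some transition $f$.
\end{definition}

\begin{theorem}[Kripke completeness, see~\cite{TvD,Simpson}]\label{thm:kripke}
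A formula belongs to $\IKT$ iff it holds at all points of all $T$-models.
\end{theorem}

This is the usual completeness theorem for intuitionistic predicate logic with equality. Indeed, a Kripke model forces a coherent axiom everywhere iff each of its structures satisfies the axiom classically. A $T$-model becomes a Kripke model over a poset if we take finite sequences of composable transitions as worlds.

The logic $\IKT$ has the \defn{finite model property} if every non-theorem fails, under some valuation, on a finite birelational frame that validates all of $\IKT$. We cannot always ask this frame to satisfy $T$, since $T$ may have no finite frames.

\subsection{Clusters, nested width}

Two points of a frame are in the same \defn{cluster} if they are equal or see each other. A cluster is \defn{reflexive} if $R$ is total on it; otherwise it is a single irreflexive point. The \defn{skeleton} of a frame is the induced strict partial order on its clusters.

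A frame has \defn{width} at most $k$ if among any $k+1$ points one sees another. It has \defn{prewidth} at most $k$ if among any $k+1$ points two have $\subseteq$-comparable successor sets (cf.~\cite{CZ}). Prewidth is at most width, and passing to a subframe does not increase it.

An \defn{order} is a finite irreflexive frame, possibly empty; we write $<$ for its relation. Given orders $Q$ and $P_q$ for $q\in Q$, the \defn{substitution} $Q[P_q]$ is the disjoint union of the \defn{parts} $P_q$, with all of $P_q$ put below all of $P_{q'}$ whenever $q<q'$.

\begin{definition}[Nested width]
For $k\ge1$, let $\cK_k$ be the least class that contains the orders with at most one point and is closed under substitution into orders $Q$ of prewidth at most $k$. A frame has \defn{nested width} at most $k$ if all finite suborders of its skeleton lie in $\cK_k$.
\end{definition}

By induction, $\cK_k$ is closed under suborders. Moreover, each member with at least two points has a \defn{proper decomposition} $Q[P_q]$, where $Q$ has prewidth at most $k$ and at least two points, and the parts are nonempty members of $\cK_k$.

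\begin{observation}\label{obs:width}
Chains and antichains have prewidth $1$, so $\cK_1$ contains all finite forests and all series-parallel orders. Also, a frame of prewidth at most $k$ has nested width at most $k$. For if $R[x]\subseteq R[y]$, then every point strictly above $x$ is strictly above $y$, unless $y$ is strictly above $x$, in which case the reverse inclusion holds. So the skeleton has prewidth at most $k$ too.
\end{observation}

\begin{definition}[Narrow theory]
A theory $T$ is \defn{narrow} if for every $A\notin\IKT$ there is a $k$ such that $A$ fails in a $T$-model all of whose layers have nested width at most $k$.
\end{definition}

\subsection{Where is the difficulty?}

For $\ISf$ and $\IKf$, a new witness can always be attached to a tree as a leaf. Other frame conditions cause two problems.
\begin{enumerate}
\item A disjunctive axiom forces edges between different branches, so layers cease to be trees. Already the orders of width two are not well-quasi-ordered by embeddings (see~\cite{PZ}). We therefore compare layers by homomorphisms, which may add edges and identify points.
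\item Folding a long chain into a cluster can violate $T$, for instance if $T$ says that $R$ is a dense strict order. We replace long chains by coloured copies of $\QQ$ instead. We then show that a layer which is maximal under homomorphisms, and has no redundant points, satisfies all axioms of $T$.
\end{enumerate}

\subsection{Types and demands}

Until the end of Section~\ref{sec:term}, fix a theory $T$ and a formula $A$, and let $\Sigma$ be the set of subformulas of $A$. A \defn{type} is a set $t\subseteq\Sigma$ such that $\bot\notin t$; a conjunction (disjunction) from $\Sigma$ is in $t$ iff both (one) of its components are; and $C\in t$ whenever $B\in t$ and $B\IMP C\in t$.

A \defn{labelled frame} has a type $\lambda(x)$ at each point. Positive formulas about labelled frames may use the atomic formulas $\lambda(x)=t$. As there are finitely many types, both $B\in\lambda(x)$ and $B\notin\lambda(x)$ are then positive. An $R$-preserving map $f$ is a \defn{homomorphism} if $\lambda(x)=\lambda(f(x))$ for all $x$, and a \defn{lifting} if $\lambda(x)\subseteq\lambda(f(x))$ for all $x$. Homomorphisms preserve positive formulas.

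\begin{definition}[Demands]
A demand is a pair $\varphi\Rightarrow\psi$ of positive formulas. The \defn{local demands} are the axioms of $T$ and, for $\Box B\in\Sigma$ and $\DIA B\in\Sigma$ respectively,
\begin{gather*}
xRy\wedge\Box B\in\lambda(x)\ \Rightarrow\ B\in\lambda(y),\\
xRy\wedge B\in\lambda(y)\ \Rightarrow\ \DIA B\in\lambda(x),\qquad
\DIA B\in\lambda(x)\ \Rightarrow\ \exists y\,(xRy\wedge B\in\lambda(y)).
\end{gather*}
The \defn{future demands} are, for $B\IMP C\in\Sigma$ and $\Box B\in\Sigma$ respectively,
\[
(B\IMP C)\notin\lambda(x)\ \Rightarrow\ B\in\lambda(x)\wedge C\notin\lambda(x),\qquad
\Box B\notin\lambda(x)\ \Rightarrow\ \exists y\,(xRy\wedge B\notin\lambda(y)).
\]
\end{definition}

\begin{definition}[System]
A \defn{system} for $A$ is a set $\cW$ of finite labelled frames with two properties. First, $A\notin\lambda(x)$ for some point $x$ of some member. Second, if $\varphi\Rightarrow\psi$ is a local (future) demand and $\varphi(\bar a)$ holds in some $F\in\cW$, then there is a homomorphism (lifting) $f$ from $F$ to some $F'\in\cW$ in which $\psi(f(\bar a))$ holds.
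\end{definition}

\begin{lemma}\label{lem:system}
If $A$ fails in a $T$-model whose layers have nested width at most $k$, then $A$ has a system whose members have nested width at most $k$.
\end{lemma}

\begin{proof}
Label each point by the formulas of $\Sigma$ that it forces, and take all finite subframes of layers. The layers satisfy the local demands, and a true positive formula is witnessed by finitely many points. So local demands are met by inclusions. Future demands are met by restrictions of transitions.
\end{proof}

\section{Countermodel Search with Schemes}\label{sec:search}

\subsection{Schemes and Their Expansions}

\begin{definition}[Scheme]
A \defn{scheme} $\Pi$ is a finite labelled frame with an additional symmetric and transitive relation $E\subseteq R$. Its clusters are called \defn{cells}. Its \defn{blocks} are the classes of the reflexive closure of $E$. A cell is \defn{dense} if $R$ and $E$ differ on it.
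\end{definition}

Every cell is a union of blocks. On a dense cell $R$ is total, and any other cell is a single block. Intuitively, blocks stand for genuine clusters, and a dense cell stands for a chain in which its blocks alternate endlessly.

Homomorphisms and liftings into a scheme must also preserve $E$. When the domain is a labelled frame rather than a scheme, we equip it with $E=R\cap R^{-1}$. Any $R$-preserving map between frames preserves this relation.

\begin{construction}[Expansion]
For each dense cell of $\Pi$, partition $\QQ$ into dense sets $\QQ_D$, one for each block $D$ of the cell. For all other blocks put $\QQ_D=\{0\}$. The \defn{expansion} $\Pi^\infty$ has the points $(v,r)$ with $v\in D$ and $r\in\QQ_D$ for some block $D$. The label of $(v,r)$ is $\lambda(v)$. We put $(v,r)R(v',r')$ iff $vRv'$ and one of the following holds:
\[
\text{$v,v'$ lie in different cells;}\qquad r<r';\qquad r=r'\text{ and }vEv'.
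\]
\end{construction}

This relation is transitive, because a point between two points of a cell belongs to that cell. The clusters of $\Pi^\infty$ are the sets $D\times\{r\}$, and its width is at most the number of cells. The projection $\pi(v,r)=v$ is a homomorphism onto $\Pi$. We say that $(v,r)$ lies \defn{over} $v$.

\begin{observation}\label{obs:auto}
We use the following back-and-forth fact (see~\cite{Rosenstein}). Take two countable dense linear orders without endpoints, coloured by the same finitely many colours, each colour being dense. Then every finite partial isomorphism between them extends to an isomorphism.

Consequently, for every automorphism $\alpha$ of $\Pi$ there is an automorphism $\hat\alpha$ of $\Pi^\infty$ with $\pi\hat\alpha=\alpha\pi$. Next, let the \defn{shape} of a tuple in $\Pi^\infty$ consist of its image under $\pi$ and the relative order of its rational coordinates over each dense cell. Two tuples of the same shape are related by an automorphism. There are finitely many shapes of each length, and the shapes extending a given one can be listed. Hence first-order formulas can be evaluated in $\Pi^\infty$ effectively.
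\end{observation}

\subsection{Maps between Expansions}

The next two lemmas hold for homomorphisms and, with the same proofs, for liftings.

\begin{lemma}\label{lem:up}
Let $F$ be a countable labelled frame. For every homomorphism $g\colon F\to\Pi$ there is a homomorphism $\hat g\colon F\to\Pi^\infty$ with $\pi\hat g=g$.
\end{lemma}

\begin{proof}
Each cluster $c$ of $F$ is mapped into a block $D(c)$. For a dense cell, extend the order on the clusters mapped into it to a linear order. Embed this countable order into $\QQ$ by a map $c\mapsto r_c$ with $r_c\in\QQ_{D(c)}$. For all other clusters put $r_c=0$. Let $\hat g(x)=(g(x),r_c)$ for $x\in c$.

Suppose that $xRy$ and that $g(x),g(y)$ are in the same cell. If the cell is not dense, or if $x,y$ are in the same cluster, then $g(x)Eg(y)$ and the rational coordinates agree. Otherwise the coordinate increases. So $\hat g$ preserves $R$.
\end{proof}

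Let $g\colon\Pi^\infty\to\Pi'$ be a homomorphism into a scheme, $K$ a dense cell of $\Pi$, and $J\subseteq\QQ$ a nonempty open interval. A map $\alpha_K\colon K\to\Pi'$ is a \defn{limit} of $g$ in $J$ if there is a nonempty open interval $J'\subseteq J$ such that, for every block $D\subseteq K$, the set
\[
\{r\in\QQ_D\mid g(v,r)=\alpha_K(v)\text{ for all }v\in D\}
\]
is dense in $J'$.

\begin{lemma}\label{lem:limit}
Limits exist for all $K$ and $J$. Any choice of one limit for each dense cell, together with $v\mapsto g(v,0)$ on the other cells, is a homomorphism $\Pi\to\Pi'$.
\end{lemma}

\begin{proof}
Divide $\QQ_D\cap J$ into finitely many parts according to the function $v\mapsto g(v,r)$ on $D$. One part is dense in a subinterval. Pass to that subinterval and continue with the next block. This gives a limit.

Let $\alpha$ be the combined map. Every $v$ has a representative $(v,r)$ with $g(v,r)=\alpha(v)$, so the condition on labels holds. If $vEv'$, choose representatives with equal coordinates. If $vRv'$ within a dense cell, choose them with increasing coordinates. If $vRv'$ in any other case, choose them arbitrarily. The representatives are then related by $E$, respectively $R$, and hence so are their images under $g$.
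\end{proof}

A scheme is a \defn{core} if all its endomorphisms are bijective, and therefore automorphisms. Every scheme has homomorphisms to and from a core: take a smallest induced substructure into which it maps.

\begin{lemma}[Core Lemma]\label{lem:core}
If $\Pi$ is a core, then every homomorphism $f\colon\Pi^\infty\to\Pi^\infty$ agrees on each finite set with some automorphism.
\end{lemma}

\begin{proof}
Put $g=\pi f$ and choose limits of $g$. By Lemma~\ref{lem:limit} they give an endomorphism $\alpha$ of $\Pi$, which is an automorphism. Replacing $f$ by $\hat\alpha^{-1}f$, we may assume that $\alpha$ is the identity.

We first show $g=\pi$. This is clear over cells that are not dense. Let $D$ be a block of a dense cell $K$, and let $r\in\QQ_D$. Replace the limit chosen for $K$ by a limit in $(-\infty,r)$. The resulting automorphism is the identity outside $K$, so it permutes $K$. Thus $g$ maps some point over $K$ with coordinate below $r$ into $K$. The same holds with a coordinate above $r$. For $v\in D$, the point $g(v,r)$ lies between these two images, and so belongs to $K$.

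Define $\beta(v)=g(v,r)$ for $v\in D$, and $\beta(v)=v$ otherwise. This map preserves labels and $E$, since $g$ does. It preserves $R$, since all points of $K$ have the same successors and predecessors. So $\beta$ is bijective and permutes $D$. Distinct points of $D$ have distinct labels, as otherwise sending one to the other would be a non-injective endomorphism. Hence $\beta$ is the identity, and $g=\pi$.

It follows that $f$ fixes the points over cells that are not dense. Since $f$ maps clusters into clusters, over a dense cell $K$ it has the form $f(v,r)=(v,h(r))$. The map $h$ is weakly increasing and sends each $\QQ_D$ into itself. Suppose $h(r)=h(r')$ with $r<r'$, so that $h$ is constant on $[r,r']$. Any $v,v'\in K$ have $R$-related representatives in this interval. Their images have equal coordinates, so $vEv'$. This contradicts the density of $K$. Thus $h$ is strictly increasing and $f$ preserves shapes. Now apply Observation~\ref{obs:auto}.
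\end{proof}

\begin{lemma}\label{lem:split}
Given schemes $\Pi,\Pi'$ and points $v\in\Pi$, $v'\in\Pi'$, one can decide whether some lifting $\Pi^\infty\to\Pi'^\infty$ sends a point $x$ over $v$ to a point $x'$ over $v'$. The answer does not depend on the choice of $x$ and $x'$.
\end{lemma}

\begin{proof}
If the cell $K$ of $v$ is not dense, put $\Pi_v=\Pi$. Otherwise obtain $\Pi_v$ by replacing $K$ with three consecutive cells, each related to the rest of $\Pi$ as $K$ was: a copy of $K$, then the block of $v$ with $R=E$ on it, then another copy of $K$. We identify $v$ with its copy in the middle cell. Cutting $\QQ$ at the coordinate of $x$ gives an isomorphism $\Pi^\infty\cong\Pi_v^\infty$ that sends $x$ to the unique point over $v$. Do the same for $\Pi'$ and $v'$.

The required lifting exists iff some lifting $\Pi_v\to\Pi'_{v'}$ sends $v$ to $v'$. From left to right, compose with $\pi$ and use Lemma~\ref{lem:limit}. From right to left, precompose with $\pi$ and use Lemma~\ref{lem:up}. The right-hand side is a finite check.
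\end{proof}

\subsection{The Full Algorithm}

\begin{definition}[Certificate]
A \defn{certificate} for $A$ is a list $\Pi_1,\dots,\Pi_m$ of nonempty schemes such that:
\begin{enumerate}[(C1),noitemsep,leftmargin=3em]
\item each $\Pi_i^\infty$ satisfies $\forall\bar x(\varphi\IMP\psi)$ for every local demand $\varphi\Rightarrow\psi$;
\item if $\varphi\Rightarrow\psi$ is a future demand and $\varphi(x)$ holds in $\Pi_i^\infty$, then $\psi(f(x))$ holds for some $j$ and some lifting $f\colon\Pi_i^\infty\to\Pi_j^\infty$;
\item $A\notin\lambda(v)$ for some point $v$ of some $\Pi_i$.
\end{enumerate}
\end{definition}

For finite $T$, these conditions are decidable by Observation~\ref{obs:auto} and Lemma~\ref{lem:split}.

\begin{algorithm}\label{alg}
Given a finite theory $T$ and a formula $A$, alternate between two searches.
\begin{enumerate}[(1),noitemsep]
\item Enumerate the intuitionistic derivations from $T$. If one ends in $\forall x\,A^x$, return it and accept.
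\item Enumerate the finite lists of schemes. If one is a certificate for $A$, return it and reject.
\end{enumerate}
\end{algorithm}

The algorithm does not need to be given a bound on nested width.

\section{Models from Certificates}\label{sec:models}

Recall that a \defn{bounded morphism} of frames is a map $p$ that sends $R[x]$ onto $R[p(x)]$ for every $x$.

\begin{theorem}\label{thm:models}
Suppose that $A$ has a certificate. Then:
\begin{enumerate}[(i),noitemsep]
\item $A$ fails in a $T$-model with finitely many layers, each of finite width, so $A\notin\IKT$;
\item $A$ fails on a finite birelational frame that validates $\IKT$. If $T$ is preserved by disjoint unions and bounded morphic images, then the relation $R$ of this frame satisfies $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take the $\Pi_i^\infty$ as layers. They are $T$-frames by (C1). Take all liftings between them as transitions, and let $V(x)$ be the set of atoms in $\lambda(x)$. We show by induction on $B\in\Sigma$ that $x\Vdash B$ iff $B\in\lambda(x)$.

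Atoms, $\bot$, $\wedge$ and $\vee$ are immediate, and the two local demands for $\DIA$ settle that case. If an implication or a box formula is in $\lambda(x)$, then it is in $\lambda(f(x))$ for every transition $f$. It is therefore forced at $x$, by the definition of a type or by the local demand for $\Box$. If it is not in $\lambda(x)$, then (C2) provides a transition that refutes it. Now (C3) shows that $A$ fails.

(ii) Let $\mathfrak F$ be the disjoint union of the frames $\Pi_i$, with $E$ forgotten. Put $v\le v'$ iff $x\le x'$ for some $x$ over $v$ and some $x'$ over $v'$. Points over the same $v$ are related by automorphisms, and these are transitions. Hence
\[
x\le x'\quad\text{iff}\quad\pi(x)\le\pi(x'),
\]
and $\le$ is a preorder on $\mathfrak F$. Moreover, if $vRv'$, then every point over $v$ sees a point over $v'$. So $\pi$ is a surjective bounded morphism. These two facts transfer (fc) and (bc) to $\mathfrak F$, and they give the last claim of (ii).

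For any monotone valuation $V'$ on $\mathfrak F$, the same layers and transitions form a $T$-model with the valuation $V'\pi$. By the two facts and induction, $x\Vdash B$ iff $\pi(x)\Vdash B$ for all formulas $B$. So $\mathfrak F$ validates $\IKT$ by Theorem~\ref{thm:kripke}. Taking for $V'(v)$ the atoms in $\lambda(v)$ refutes $A$.
\end{proof}

\section{Termination}\label{sec:term}

We now show that a system of bounded nested width yields a certificate. Most of the work concerns labelled orders and involves no logic.

A quasi-order is a \defn{wqo} if it has no \defn{bad} sequence, that is, no infinite sequence in which no term is below a later one. We use three standard facts about a wqo (see~\cite{Fraisse}). Every subset $S$ has a finite subset with an element below each member of $S$. Every subset is a finite union of directed sets. There is no infinite strictly decreasing chain of downward closed subsets.

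For orders $P,Q$ labelled in a quasi-order $\Lambda$, write $P\preceq Q$ if there is a map $f\colon P\to Q$ that preserves $<$ and has $\lambda(x)\le_\Lambda\lambda(f(x))$ for all $x$. We then say that $P$ \defn{maps to} $Q$. We use the same words when the target is any finite $\Lambda$-labelled frame. Finite label sets are ordered by equality.

In this section a \defn{tree} is an order with a greatest element, its root, in which the points above any point form a chain. If $\Lambda$ is a wqo, then $\Lambda$-labelled trees are a wqo under $\preceq$, by Kruskal's theorem~\cite{Kruskal}. By Higman's lemma~\cite{Higman}, the finite subsets of a wqo form a wqo, where $S$ is below $S'$ if every member of $S$ is below a member of $S'$.

\begin{definition}[Regular set, tame set]
Let $\Lambda$ be finite. A \defn{template} is a finite $\Lambda$-labelled frame $\Theta$; it may have reflexive points. Let $\inst\Theta$ be the class of all labelled orders that map to $\Theta$. For a set $X$ of labelled orders, let $\dn X$ be the class of all labelled orders that map to a member of $X$. We call $X$ \defn{regular} if $\dn X$ is a finite union of classes $\inst\Theta$, and \defn{tame} if all its subsets are regular.
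\end{definition}

Finite sets are tame, since an order is its own template. Both notions are preserved by finite unions.

\subsection{Bounded Prewidth}

Fix $k$. An order is \defn{well coloured} if its labels include a colour from $\{1,\dots,k\}$ such that points of equal colour have comparable successor sets. Maps have to preserve colours. By Dilworth's theorem, every order of prewidth at most $k$ can be well coloured.

For a point $y$ of a labelled order $P$, define the tree $U(y)$ recursively. It has a root labelled $\lambda(y)$, placed above disjoint copies of the trees $U(x)$ for all $x<y$. Clearly $U(y)\preceq P$.

\begin{lemma}\label{lem:greedy}
Let $P,Q$ be coloured labelled orders, with $Q$ well coloured. If $U(y)\preceq Q$ for all $y\in P$, then $P\preceq Q$.
\end{lemma}

\begin{proof}
We define $f\colon P\to Q$ by recursion along $<$, with the following invariant: if some map $U(y)\to Q$ sends the root to $z$, then $R[z]\subseteq R[f(y)]$.

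Call $z\in Q$ a candidate for $y$ if $\lambda(y)\le\lambda(z)$ and $f(x)<z$ for all $x<y$. Let a map $U(y)\to Q$ send the root to $z$. For $x<y$, it sends the root of the copy of $U(x)$ to some $z'<z$, and so $z\in R[z']\subseteq R[f(x)]$. Thus $z$ is a candidate. In particular, candidates exist. They all have the colour of $y$, so one of them has a successor set that includes those of all the others. Take it as $f(y)$.
\end{proof}

\begin{lemma}\label{lem:prewqo}
If $\Lambda$ is a wqo, then the well coloured $\Lambda$-labelled orders form a wqo under $\preceq$.
\end{lemma}

\begin{proof}
Given $P_0,P_1,\dots$, the theorems of Kruskal and Higman give $i<j$ such that each $U(y)$ with $y\in P_i$ maps to some $U(y')$ with $y'\in P_j$, and hence to $P_j$. Apply Lemma~\ref{lem:greedy}.
\end{proof}

\begin{lemma}\label{lem:prereg}
If $\Lambda$ is finite, then every set $X$ of $\Lambda$-labelled orders of prewidth at most $k$ is regular.
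\end{lemma}

\begin{proof}
Forgetting colours preserves regularity, because colours can be pulled back along maps. So we may assume that the members of $X$ are well coloured. By Lemma~\ref{lem:prewqo}, we may also assume that $X$ is nonempty and directed. By Kruskal's theorem there is an $s$ such that every tree outside $\dn X$ lies above a tree outside $\dn X$ with at most $s$ points. Call trees with at most $s$ points \emph{small}, and consider them up to isomorphism.

For $y\in Q\in X$, let $\tau(y)=(\lambda(y),S)$, where $S$ is the set of small trees that map to $\{x\mid x<y\}$. For such a pair $\tau=(a,S)$, put $S_\tau=S$. Let $S_\tau^+$ consist of $S$ and the small trees with root label $a$ all of whose immediate subtrees are in $S$. Then $S^+_{\tau(y)}$ is the set of small trees that map to $\{x\mid x<y\}\cup\{y\}$, so it is contained in $\dn X$.

Let $\Theta$ be the finite set of all pairs $\tau(y)$, labelled by their first components, with $\tau R\tau'$ iff $S^+_\tau\subseteq S_{\tau'}$. This relation is transitive. Each $Q\in X$ maps to $\Theta$ by $y\mapsto\tau(y)$, so $\dn X\subseteq\inst\Theta$.

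Conversely, if a small tree maps to $\Theta$ with its root sent to $\tau$, then it belongs to $S^+_\tau$, by induction on its height. So every small tree that maps to $\Theta$ is in $\dn X$. By the choice of $s$, the same holds for all trees. Now let $P\in\inst\Theta$. All trees $U(y)$ with $y\in P$ are then in $\dn X$. As $X$ is directed, they map to a single $Q\in X$, and $P\preceq Q$ by Lemma~\ref{lem:greedy}.
\end{proof}

\subsection{Bounded Nested Width}

Fix a finite label set $\Lambda$, and let $\cK$ be the set of $\Lambda$-labelled members of $\cK_k$, up to isomorphism.

\begin{lemma}\label{lem:wqo}
$\cK$ is a wqo under $\preceq$.
\end{lemma}

\begin{proof}
Otherwise take a bad sequence $P_0,P_1,\dots$ in which each term is as small as possible, given the earlier ones. All but finitely many terms have at least two points. Fix proper decompositions $P_i=Q_i[P_{i,q}]$ of these.

The set of all their parts is a wqo. Indeed, let $Y_0,Y_1,\dots$ be a bad sequence, with $Y_n$ a part of $P_{i_n}$. After dropping an initial segment, $i_0$ is the least of the $i_n$. Since $Y_n\preceq P_{i_n}$, the sequence $P_0,\dots,P_{i_0-1},Y_0,Y_1,\dots$ is bad. This contradicts the choice of $P_{i_0}$.

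Label each $q\in Q_i$ by the part $P_{i,q}$, and colour $Q_i$ well. Lemma~\ref{lem:prewqo} gives $i<j$ and a map $f\colon Q_i\to Q_j$ with $P_{i,q}\preceq P_{j,f(q)}$ for all $q$. Combining these maps gives $P_i\preceq P_j$, a contradiction.
\end{proof}

For $\cY\subseteq\cK$, let $\cY^+$ be the set of all $Q[P_q]$ with $Q$ of prewidth at most $k$ and all $P_q\in\cY$. Note that $\cY\subseteq\cY^+\subseteq\cK$.

\begin{lemma}\label{lem:subst}
If $\cY$ is tame, then so is $\cY^+$.
\end{lemma}

\begin{proof}
Let $X\subseteq\cY^+$. By Lemma~\ref{lem:wqo}, there is an $s$ such that every member of $\cK\setminus\dn X$ lies above one with at most $s$ points. Let $\pat(P)$ be the set of labelled orders with at most $s$ points that map to $P$. Thus an order in $\cK$ belongs to $\dn X$ as soon as it has the same value of $\pat$ as some member of $X$. Furthermore, $\pat(Q[P_q])$ depends only on $Q$ and the sets $\pat(P_q)$, because a map into a substitution can be redefined separately on the preimage of each part.

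Divide $\cY$ into finitely many classes according to $\pat$. Each class is regular. List the templates of all classes as $\Theta_1,\dots,\Theta_n$, so that each index belongs to one class. For each member $Q[P_q]$ of $X$, label $q\in Q$ by an index $j(q)$ that belongs to the class of $P_q$ and satisfies $P_q\in\inst{\Theta_{j(q)}}$. Let $Z$ be the set of the labelled orders $Q$ so obtained. Then
\begin{equation}\label{eq:replace}
Q\in Z\ \text{ and }\ P'_q\in\inst{\Theta_{j(q)}}\text{ for all }q\in Q\qquad\text{imply}\qquad Q[P'_q]\in\dn X.
\end{equation}
Indeed, each $P'_q$ maps to some $P''_q$ in the class of $P_q$, and $Q[P''_q]\in\dn X$ by the previous paragraph.

By Lemma~\ref{lem:prereg}, $Z$ is regular. For each of its finitely many templates $\Psi$, define a template $\Psi^*$. Its points are the pairs $(w,v)$ with $w\in\Psi$ and $v\in\Theta_{j(w)}$, where $j(w)$ is the label of $w$. The label of $(w,v)$ is that of $v$, and
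\[
(w,v)R(w',v')\quad\text{iff}\quad wRw',\ \text{ or }\ w=w'\text{ and }vRv'.
\]
Every member of $X$ maps to some $\Psi^*$. It remains to show that $\inst{\Psi^*}\subseteq\dn X$.

Take a map from an order $Y$ to $\Psi^*$, and divide $Y$ into pieces as follows. For an irreflexive $w\in\Psi$, the points whose image has first component $w$ form one piece, if there are any. Every other point is a piece by itself. Thus each piece $c$ lies over some $w_c\in\Psi$, and $c\in\inst{\Theta_{j(w_c)}}$ as a suborder of $Y$.

Write $c\to c'$ if $c\ne c'$ and some point of $c$ is below some point of $c'$. This implies $w_cRw_{c'}$. A cycle of arrows would therefore lie over reflexive points and consist of singletons, giving a cycle in $Y$. So the transitive closure of $\to$ is an order on the pieces. With the labels $j(w_c)$, this order maps to $\Psi$. Hence it has a map $h$ to some $Q\in Z$. Let $P'_q$ be the disjoint union of the pieces in $h^{-1}(q)$. Then $P'_q\in\inst{\Theta_{j(q)}}$ and $Y\preceq Q[P'_q]$, so $Y\in\dn X$ by~\eqref{eq:replace}.
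\end{proof}

\begin{theorem}\label{thm:tame}
$\cK$ is tame.
\end{theorem}

\begin{proof}
A set $X\subseteq\cK$ is regular iff $\cK\cap\dn X$ is. So, if the theorem fails, Lemma~\ref{lem:wqo} gives a minimal downward closed subset $X$ of $\cK$ that is not regular. Every downward closed proper subset of $X$ is then tame.

For a label $a$, write $a+P$ (respectively $P+a$) for $P$ with a new least (greatest) point labelled $a$. The sets
\[
X_a=\{P\in\cK\mid a+P\in X\}\qquad\text{and}\qquad X^a=\{P\in\cK\mid P+a\in X\}
\]
are downward closed subsets of $X$. Call $a$ \emph{initial} if $X_a=X$, and \emph{final} if $X^a=X$. Let $\cY$ consist of the one-point orders and the members of those sets $X_a$ and $X^a$ that differ from $X$. Then $\cY$ is tame.

Let $P\in X$. Repeatedly delete a minimal point with an initial label or a maximal point with a final label, until an order $P^\circ\in X$ without such points remains. Put the deleted points back in reverse order, each as a new least or greatest point, according to how it was deleted. The result $P^*$ satisfies $P\preceq P^*$. It belongs to $X$ by the definition of initial and final labels.

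Consider a connected component of $P^\circ$ with at least two points, and a proper decomposition $Q[P_q]$ of it. Then $Q$ is connected, so for each part $P_q$ some point lies below all of $P_q$ or above all of $P_q$. In the first case we can choose that point minimal in $P^\circ$. Its label $a$ is not initial, and $a+P_q\in X$, so $P_q\in X_a\subseteq\cY$. The second case is symmetric.

Hence all components of $P^\circ$ lie in $\cY^+$. Substituting into an antichain gives $P^\circ\in\cY^{++}$, and substituting into a chain gives $P^*\in\cY^{+++}$. By Lemma~\ref{lem:subst}, the set $\{P^*\mid P\in X\}$ is regular. It has the same downward closure as $X$, a contradiction.
\end{proof}

\subsection{From Systems to Certificates}

We return to frames labelled by types.

\begin{lemma}\label{lem:cover}
Let $\cW$ be a set of finite labelled frames of nested width at most $k$. There are cores $\Pi_1,\dots,\Pi_m$, with no homomorphism $\Pi_i\to\Pi_j$ for $i\neq j$, such that:
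\begin{enumerate}[(a),noitemsep]
\item every member of $\cW$ has a homomorphism to some $\Pi_i^\infty$;
\item every finite subframe of every $\Pi_i^\infty$ has a homomorphism to a member of $\cW$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be the set of skeletons of members of $\cW$. Label each cluster by the set of types occurring in it, together with a flag saying whether it is reflexive. By Theorem~\ref{thm:tame}, $X$ is regular. Every label in one of its templates $\Theta$ occurs in $X$, since the one-point order with that label maps to $\Theta$.

Turn each $\Theta$ into a scheme $\Pi$. Its points are the pairs $(w,t)$, labelled $t$, where $w\in\Theta$ and $t$ is one of the types in the label of $w$. Two pairs are $E$-related iff they have the same first component and its flag says reflexive. They are $R$-related iff they are $E$-related or their first components are $R$-related. The blocks of $\Pi$ thus correspond to the points of $\Theta$.

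For (a), let $f$ map the skeleton of $F\in\cW$ to $\Theta$. Sending a point $x$ in the cluster $c$ to $(f(c),\lambda(x))$ is a homomorphism $F\to\Pi$. Apply Lemma~\ref{lem:up}.

For (b), let $G\subseteq\Pi^\infty$ be finite. Each cluster $c$ of $G$ lies over the block of some $w_c\in\Theta$. Give $c$ the label of $w_c$. If $c$ is strictly below $c'$, then $w_cRw_{c'}$. This is clear when $w_c\ne w_{c'}$. Otherwise the block lies in a dense cell, which forces $w_cRw_c$. So the skeleton of $G$, with these labels, maps to $\Theta$, and hence to the skeleton of some $F\in\cW$. Send each point of $G$ to a point of the same type in the image of its cluster. Reflexive clusters go to reflexive clusters, so this is a homomorphism.

Finally, a homomorphism $\Pi\to\Pi'$ gives one $\Pi^\infty\to\Pi'^\infty$ by Lemma~\ref{lem:up}. So (a) and (b) remain true if we replace each scheme by its core and then delete, one at a time, any scheme that has a homomorphism to another.
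\end{proof}

\begin{theorem}\label{thm:cert}
If $A$ has a system whose members have bounded nested width, then $A$ has a certificate.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cover} to the system $\cW$. Condition (C3) follows from (a). In particular some $\Pi_i$ is nonempty, and hence all are, since the empty scheme has a homomorphism to any other.

Let $\varphi\Rightarrow\psi$ be a local (future) demand, and let $\varphi(\bar a)$ hold in $\Pi_i^\infty$. We claim that there is a homomorphism (lifting) $f$ from $\Pi_i^\infty$ to some $\Pi_j^\infty$ in which $\psi(f(\bar a))$ holds.

Write $\Pi_i^\infty$ as a union of finite subframes $G_0\subseteq G_1\subseteq\cdots$, such that $\varphi(\bar a)$ already holds in $G_0$. Call a homomorphism (lifting) $g$ from $G_n$ to some $\Pi_j^\infty$ \emph{good} if $\psi(g(\bar a))$ holds there. Each $G_n$ has a good map. Namely, compose maps $G_n\to F\to F'\to\Pi_j^\infty$ with $F,F'\in\cW$, given in turn by (b), by the definition of a system, and by (a).

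Goodness is preserved by restriction to a smaller $G_n$ and by automorphisms of the target. Up to these automorphisms, each $G_n$ has finitely many good maps, by Observation~\ref{obs:auto}. K\"onig's lemma gives good maps $g_n$ into a single $\Pi_j^\infty$ such that $g_{n+1}$ extends $g_n$ up to an automorphism. Adjusting them one after the other by automorphisms, we get an increasing chain of maps. Its union is the required $f$.

For future demands, the claim is (C2). For a local demand, Lemma~\ref{lem:limit} turns $\pi f$ into a homomorphism $\Pi_i\to\Pi_j$, so $j=i$. By the Core Lemma, $f$ agrees on $\bar a$ with an automorphism. Hence $\psi(\bar a)$ itself holds in $\Pi_i^\infty$. This proves (C1).
\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be a narrow coherent theory containing transitivity. Then $\IKT$ has the finite model property. If $T$ is finite, then Algorithm~\ref{alg} decides $\IKT$.
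\end{theorem}

\begin{proof}
By narrowness, Lemma~\ref{lem:system} and Theorem~\ref{thm:cert}, every non-theorem has a certificate. Theorem~\ref{thm:models}(ii) gives the finite model property. For finite $T$, one of the two searches therefore succeeds. Acceptance is correct by definition, and rejection is correct by Theorem~\ref{thm:models}(i).
\end{proof}

\section{The cases of IS4, IS4.3, and tense logic}\label{sec:cases}

\subsection{Narrow Theories}

The subframe \defn{generated} by a point $x$ is $\{x\}\cup R[x]$. The \defn{unravelling} of a frame has the points $(\sigma,x)$, where $\sigma$ is a strictly increasing finite sequence of clusters and $x$ lies in the last one. We put $(\sigma,x)R(\sigma',y)$ iff $\sigma$ is a prefix of $\sigma'$ and $xRy$. Its skeleton is a forest, so it has nested width $1$.

\begin{proposition}\label{prop:narrow}
Each of the following conditions makes a theory $T$ narrow.
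\begin{enumerate}[(a),noitemsep]
\item The $T$-frames have bounded nested width.
\item The point-generated subframes of $T$-frames are $T$-frames and have bounded nested width.
\item The unravellings of $T$-frames are $T$-frames.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:kripke}, a non-theorem fails in some $T$-model. This settles (a). For (b), take as new layers disjoint copies of all point-generated subframes of layers. A transition $f$ restricts to a map from the frame generated by $x$ to the one generated by $f(x)$. For (c), replace each layer by its unravelling. A transition acts on $(\sigma,x)$ entry by entry, after which repeated clusters are deleted. This action preserves $R$ and respects composition.

In both cases there is a projection $p$ onto the old model, along which we pull back the valuation. It maps the $R$-successors of $y$ onto those of $p(y)$, and likewise the $\le$-successors. So $y$ and $p(y)$ force the same formulas.
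\end{proof}

We omit outer universal quantifiers in the following axioms:
\begin{align*}
\mathsf{bw}_k&\colon\ \textstyle\bigwedge_{i=0}^{k}xRy_i\ \IMP\ \bigvee_{i\ne j}(y_iRy_j\vee y_i=y_j),\\
\mathsf{forest}&\colon\ yRx\wedge zRx\ \IMP\ yRz\vee zRy\vee y=z,\\
\mathsf{int}&\colon\ xRy\wedge x'Ry'\ \IMP\ xRy'\vee x'Ry.
\end{align*}
The axiom $\mathsf{int}$ says that the prewidth is $1$. The irreflexive frames satisfying it are the \defn{interval orders}. A \defn{chain axiom} has the form $x_0Rx_1\wedge\dots\wedge x_{n-1}Rx_n\IMP\psi(x_0,\dots,x_n)$, where $n\ge0$ and $\psi$ is positive and quantifier-free. Reflexivity and bounds on depth are chain axioms.

\begin{corollary}\label{cor:list}
Let $T$ be a finite coherent theory containing transitivity. Then $\IKT$ is decidable and has the finite model property in each of these cases:
\begin{enumerate}[(a),noitemsep]
\item $T$ implies $\mathsf{forest}$, or $\mathsf{int}$, or a bound on the width or prewidth of its frames;
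\item $T$ implies some $\mathsf{bw}_k$ and is preserved by point-generated subframes;
\item every axiom of $T$ is a chain axiom or seriality.
\end{enumerate}
\end{corollary}

\begin{proof}
Use Observation~\ref{obs:width}, Proposition~\ref{prop:narrow} and Theorem~\ref{thm:main}. For (c), note that unravelling preserves seriality. It preserves chain axioms because the projection, restricted to the points of an $R$-path, is an isomorphism onto its image.
\end{proof}

Case (c) includes $\IKf$ and $\ISf$. By Theorem~\ref{thm:models}(ii), their finite countermodels are transitive, respectively reflexive and transitive. So we recover the decidability and finite model theorems of~\cite{GKMS}.

\subsection{Linear Frames}

Let $\IKl$ be the logic of the theory consisting of transitivity and $\mathsf{bw}_1$, and let $\ISl$ be obtained by adding reflexivity to this theory. Both fall under Corollary~\ref{cor:list}(b). They also have a purely birelational description.

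\begin{proposition}
$\IKl$ is the logic of all birelational frames in which $R$ is transitive and satisfies $\mathsf{bw}_1$, and also the logic of the finite ones. The same holds for $\ISl$ if reflexivity is added.
\end{proposition}

\begin{proof}
These conditions are preserved by disjoint unions and bounded morphic images. So every non-theorem fails on a finite frame of the stated kind, by Theorem~\ref{thm:models}(ii).

Conversely, let $A$ fail in a model on any frame of this kind. Regard each path $w_1R\cdots Rw_n$ as the strict (for $\ISl$, reflexive) linear order on $\{1,\dots,n\}$, where $i$ is labelled by the subformulas of $A$ forced at $w_i$. These frames satisfy all local demands except the one asking for a $\DIA$-witness.

If $w_iRu$, then either $u=w_j$ for some $j>i$, or we can insert $u$ after the last $w_j$ with $j\ge i$ and $w_jRu$. Indeed, if $j<n$, then $\mathsf{bw}_1$ at $w_i$ gives $uRw_{j+1}$. This meets the remaining local demand. If $w_i\le u$, then (fc) and (bc) give a path $w'_1R\cdots Rw'_n$ with $w'_i=u$ and $w_j\le w'_j$ for all $j$. Together with insertion, this meets the future demands. So the paths form a system of width $1$, and $A$ is a non-theorem by Theorems~\ref{thm:cert} and~\ref{thm:models}.
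\end{proof}

\subsection{Converse Modalities}

As in Ewald's tense logic~\cite{Ewald}, add modalities $\blacksquare$ and $\blacklozenge$. They are translated and interpreted like $\Box$ and $\DIA$, with $R^{-1}$ in place of $R$. This defines the \defn{tense logic} of $T$.

\begin{theorem}
If the $T$-frames have bounded nested width, then the tense logic of $T$ has the finite model property. If $T$ is also finite, then its tense logic is decidable.
\end{theorem}

\begin{proof}
Add the mirror images of the demands for $\Box$ and $\DIA$. Theorem~\ref{thm:kripke} and Lemma~\ref{lem:system} hold as before. Sections~\ref{sec:search} and~\ref{sec:term} use only that demands are pairs of positive formulas, with one free variable in the case of future demands. In Theorem~\ref{thm:models}, the new induction cases mirror the old ones. They need $\pi$ to be a bounded morphism for $R^{-1}$ too. This holds because, if $vRv'$, every point over $v'$ is seen by a point over $v$.
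\end{proof}

This covers linear time, dense linear time and branching time.

\section{Lower Bounds}\label{sec:lower}

\subsection{Interval Orders}

A \defn{lossy channel system} is a finite automaton with one queue. Each transition appends a letter or reads one from the front, and letters may be lost at any time. Deciding whether a state $e$ is reachable from a state $p_0$ with empty queue is hard for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$~\cite{CS,Schmitz}. In particular, this problem is not primitive recursive.

We need a variant in which every step reads. A \defn{machine} has finitely many rules $(p,a,w,p')$, where $p,p'$ are states, $a$ is a letter and $w$ is a word. Such a rule allows the step $(p,u_0au)\to(p',uw)$ for all words $u_0,u$. A configuration is \defn{winning} if some run from it reaches the state $e$. By induction on runs, inserting letters into a winning configuration keeps it winning.

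\begin{lemma}\label{lem:machine}
From a lossy channel system one can compute in polynomial time a machine, with a new letter $\#$, such that $e$ is reachable in the system iff $(p_0,\#)$ is winning.
\end{lemma}

\begin{proof}
A transition from $p$ to $p'$ that reads $a$ becomes the rule $(p,a,\varepsilon,p')$. For a transition $\delta$ from $p$ to $p'$ that appends $a$, add a state $\delta$. For $d\in\{p,\delta\}$, add the rule $(d,\#,a\#,p')$ and the rules $(d,b,b,\delta)$ for all old letters $b$. These rules rotate the word once and append $a$.

By induction on runs, if the system reaches $(p,u)$, then the machine reaches $(p,u'\#)$ for some $u'$ that has $u$ as a subsequence. Conversely, a run of the machine that skips $\#$ stays in a new state $\delta$ from then on. Along any other run, each configuration is $(p,u\#)$ with $(p,u)$ reachable in the system, or $(\delta,u_1\#u_2)$ with $(p,u_2u_1)$ reachable, where $p$ is the source of $\delta$.
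\end{proof}

\begin{theorem}\label{thm:hard}
Let $T$ consist of transitivity, irreflexivity and $\mathsf{int}$. Then $\IKT$ is decidable and $\mathbf F_{\omega^\omega}$-hard. In particular, it is not primitive recursive.
\end{theorem}

\begin{proof}
Decidability is Corollary~\ref{cor:list}(a). Given a machine as in Lemma~\ref{lem:machine}, use its letters as atoms, together with atoms $m,s_0,s_1$ and an atom $g_p$ for each state $p$. For words of atoms put $[\varepsilon]=\top$ and $[bw]=\DIA(b\wedge[w])$. For a rule $\rho=(p,a,w,p')$ and $i\in\{0,1\}$, let
\[
C_{\rho,i}\ =\ \DIA(m\wedge[w\,s_{1-i}])\ \IMP\ \bigl(g_{p'}\vee\DIA(m\wedge\DIA s_i)\bigr).
\]
Let $H$ be the conjunction of $g_e$ and all formulas $\DIA(a\wedge C_{\rho,i})\IMP g_p$. We show that
\[
A\ =\ (H\wedge\Box H\wedge[\#\,s_0])\IMP g_{p_0}
\]
is a theorem iff $(p_0,\#)$ is winning.

\emph{If.} We claim that, for winning $(p,v)$, every point $x$ of a $T$-model that forces $H\wedge\Box H\wedge[v\,s_i]$ also forces $g_p$. We argue by induction on the length of a run to $e$. The case $p=e$ is immediate. Otherwise let the run start with $(p,u_0au)\to(p',uw)$ by the rule $\rho$. Then $x$ has a successor $y\Vdash a\wedge[u\,s_i]$, and it suffices to show $y\Vdash C_{\rho,i}$.

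Let $y\le y'Rc$ with $c\Vdash m\wedge[w\,s_{1-i}]$. By monotonicity and transitivity, $y'\Vdash H\wedge\Box H\wedge[u\,s_i]$. Let $bRz$ be the last edge of a path from $y'$ that witnesses $[u\,s_i]$. Let $cRd$ be the first edge of a path from $c$ that witnesses $[w\,s_{1-i}]$. By $\mathsf{int}$, we have $cRz$ or $bRd$. In the first case $y'\Vdash\DIA(m\wedge\DIA s_i)$. In the second case $y'\Vdash[uw\,s_{1-i}]$, and the induction hypothesis gives $y'\Vdash g_{p'}$.

\emph{Only if.} We build a $T$-model. A layer is given by a number $h\in\NN$ and a nonempty finite set $I$ of real intervals, each carrying one atom. Three kinds of intervals are allowed, where $j,l\in\NN$:
\begin{itemize}[noitemsep]
\item \emph{positions} $\{j\}$, carrying a letter;
\item \emph{markers} $[j+\frac12,l]$ with $j\le h$ and $j<l$, carrying $m$;
\item \emph{separators} $[l,\infty)$, carrying $s_0$ or $s_1$.
\end{itemize}
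Put $xRy$ iff $x$ lies entirely to the left of $y$. This is an interval order. The transitions are the inclusions $(I,h)\to(I',h')$ for $I\subseteq I'$ and $h\le h'$. The letters and $m,s_0,s_1$ hold exactly where they are carried. The atom $g_p$ fails exactly at those positions $\{j\}$ with $j\ge h$ for which $(p,v)$ is not winning, where $v$ is the word spelled by the positions to the right of $j$. This valuation is monotone, and $g_e$ holds everywhere.

We check that $H$ holds everywhere. Let $g_p$ fail at $\{j\}$ in $(I,h)$, let $\rho=(p,a,w,p')$ and $i\in\{0,1\}$, and let $y$ be a successor of $\{j\}$ that carries $a$. We must refute $C_{\rho,i}$ at $y$. We have $y=\{j'\}$ with $j'>j\ge h$. Let $u$ be the word to the right of $y$. Then $(p',uw)$ is not winning, because it is reached in one step from a configuration that is not winning.

Choose $N\in\NN$ above all finite endpoints in $I$, and raise $h$ to $j'$. Add the marker $[j'+\frac12,N]$, positions $N+1,\dots,N+|w|$ spelling $w$, and the separator $[N+|w|+1,\infty)$ carrying $s_{1-i}$. In the new layer, $y$ sees no old marker, since these begin at or before $h+\frac12<j'$. It sees the new marker, whose successors are exactly the new positions and the new separator. So $y$ forces $\DIA(m\wedge[w\,s_{1-i}])$, but neither $\DIA(m\wedge\DIA s_i)$ nor $g_{p'}$.

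Finally, take the layer with $h=0$, positions $0$ and $1$ carrying $\#$, and the separator $[2,\infty)$ carrying $s_0$. If $(p_0,\#)$ is not winning, then $A$ fails at position $0$.
\end{proof}

\subsection{Dropping Narrowness}

Theorem~\ref{thm:main} needs some hypothesis beyond transitivity. The obstacle below is already classical.

\begin{theorem}\label{thm:undec}
There is a finite coherent theory $T$ containing transitivity such that $\IKT$ is undecidable.
\end{theorem}

\begin{proof}
We reduce the undecidable problem of tiling $\NN\times\NN$ with a given finite set of Wang tiles~\cite{Berger}. Let $s\in\{1,2\}$ and $\bar s=3-s$. Let $d,d'\in\{2,4\}$, where $2$ stands for horizontal and $4$ for vertical. With further free variables $o,c_1,\dots,c_6$, put
\[
N^s_d(x,y)\ =\ oRx\wedge oRy\wedge xRc_s\wedge yRc_{\bar s}\wedge\exists e\,(xRe\wedge yRe\wedge eRc_{s+d}).
\]
Let $\gamma$ say that, for each $i$, there is an $R$-path of $3+i$ steps from $o$ to $c_i$. Let $\eta=\bigvee_{i\ne j}(c_i=c_j\vee c_iRc_j)$. The theory $T$ consists of transitivity and the universal closures of $\gamma\wedge\varphi\IMP\eta\vee\psi$ for the following pairs $\varphi\Rightarrow\psi$:
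\begin{gather*}
\top\Rightarrow\exists x\exists y\,N^1_2(x,y),\qquad N^s_d(x,y)\Rightarrow\exists z\,N^{\bar s}_{d'}(y,z),\\
N^s_2(x,y)\wedge N^s_4(x,y')\Rightarrow\exists z\,\bigl(N^{\bar s}_4(y,z)\wedge N^{\bar s}_2(y',z)\bigr).
\end{gather*}
Given a tile set, use its colours and $p_1,\dots,p_6$ as atoms. For a tile $t$ with right, left, upper and lower colours $t_r,t_l,t_u,t_b$, let
\[
B^s_t=\Box(\DIA p_{s+2}\IMP t_r)\wedge\Box(\DIA p_{\bar s+2}\IMP t_l)\wedge\Box(\DIA p_{s+4}\IMP t_u)\wedge\Box(\DIA p_{\bar s+4}\IMP t_b).
\]
Let $B$ be the conjunction of all formulas
\[
\textstyle\DIA^{3+i}\bigl(p_i\wedge\Box\bot\wedge\bigwedge_{j\ne i}\neg p_j\bigr),\qquad\Box\bigl(\DIA p_s\IMP\bigvee_tB^s_t\bigr),\qquad\Box\neg(a\wedge b)\text{ for distinct colours }a,b.
\]
We show that $\neg B\notin\IKT$ iff a tiling exists.

Suppose that a point $o$ of a $T$-model forces $B$. The first group of conjuncts gives points $c_i\Vdash p_i$ that satisfy $\gamma$ and not $\eta$. The axioms then give points $x_{m,n}$ with $N^s_2(x_{m,n},x_{m+1,n})$ and $N^s_4(x_{m,n},x_{m,n+1})$, where $s$ alternates with the parity of $m+n$. Here the first two kinds of axioms provide the first row and column, and the third fills in the rest. At $(m,n)$ place a tile $t$ with $x_{m,n}\Vdash B^s_t$. The point $e$ linking two neighbours forces both facing colours, so these are equal.

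Conversely, given a tiling, we build a model with one layer and only the identity transition. Take a root $o$ and six otherwise disjoint paths from it, the $i$-th having $3+i$ steps and ending in $c_i$. Add the points of $\NN\times\NN$ as successors of $o$. Give them sorts $1$ and $2$ as on a chessboard, and let each point of sort $s$ see $c_s$. For each point of sort $s$ and its next neighbour in direction $d$, add a common successor $e$ that sees $c_{s+d}$. Close $R$ under transitivity. Let $p_i$ hold only at $c_i$. Let each $e$ satisfy the colour shared by its two tiles, and let colours hold nowhere else. Then $o\Vdash B$.

It remains to check $T$. The only path of nine steps leads from $o$ to $c_6$. Points at least four steps from $o$ lie on the six paths, and incomparable ones lie on different paths. By downward induction on $i$, the only tuple that satisfies $\gamma$ and not $\eta$ is therefore $(o,c_1,\dots,c_6)$. For this tuple, $N^s_d(x,y)$ says exactly that $x$ is a grid point of sort $s$ and $y$ is its next neighbour in direction $d$. So all axioms hold.
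\end{proof}

\section{Conclusions}

Decidability and the finite model property pass from $\ISf$ and $\IKf$ to the logics of all finite narrow theories. The proof does not analyse the individual axioms. Bounded nested width lets us cover a countermodel by finitely many maximal layers, and the cores of these layers satisfy the axioms automatically.

We obtain no complexity upper bound, and by Theorem~\ref{thm:hard} no primitive recursive bound holds for the whole family. It would be interesting to know the exact complexity of $\ISl$ and of the logic of interval orders, and to find Hilbert systems for the logics of bounded width.

\end{document}
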